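# Fast Deterministic Algorithms for Approximate Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $m\times n$ matrix $A$ and an $n\times p$ matrix $B$ are stored in external memory as a list of entries, each appearing at most once, in arbitrary order. Let $N=m+n+p$. Drineas and Kannan gave a two-pass randomized algorithm that approximates $AB$ with expected squared Frobenius error at most $W^2/s$, where $W=\sum_k|A_{(k)}||B^{(k)}|$. We meet this bound on every input, without randomness. For fixed $s$ and $\gamma>0$, our first algorithm makes two passes, takes $O(mp+mn+np)$ arithmetic operations and stores $O(N^{1+\gamma})$ numbers. The second stores $O(sN\log^4N)$ numbers and takes polynomial time. For polynomially bounded integer entries, one pass suffices for the weaker bound $\|A\|_F^2\|B\|_F^2/s$, at the price of polylogarithmic factors. Earlier deterministic small-space algorithms need the input grouped by columns or rows. The main tool is a deterministic linear-time method for signing a graph of polynomially large degree so that its 2-norm is a small fraction of the degree.

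## 1 Introduction

Large matrices often reach us as unsorted records. In a log of user-item interactions, for example, each record is a triple $(i,k,A_{ik})$, and the triples of one column are scattered over the whole file. We would like to estimate a product such as $AA^T$ while reading the file once or twice and keeping little of it in Random Access Memory (RAM).

We use the notation and input model of Drineas and Kannan [12]. Thus $X_{(k)}$ is the $k$-th column of $X$, $X^{(k)}$ is its $k$-th row, and $|x|$ is Euclidean length. The Frobenius norm and 2-norm are $\|X\|_F$ and $\|X\|_2$. The input contains at most one triple for each position of $A$ or $B$, in any order, and the answer goes to a write-only tape. Put

$$N=m+n+p,\qquad W=\sum_{k=1}^n|A_{(k)}||B^{(k)}|\le\|A\|_F\|B\|_F .$$

Time counts arithmetic operations, including square roots and extraction of binary exponents, and RAM counts stored numbers. As in [12], small singular value decompositions are treated as exact.

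The main theorem of [12] samples $s$ columns of $A$, with the matching rows of $B$, and returns a matrix $P$ of rank at most $s$ with $E\|P-AB\|_F^2\le W^2/s$. It uses two passes. For fixed $s$, it takes $O(mp+mn+np)$ time and $O(N)$ RAM, counting the table of $n$ sampling probabilities. We replace the expectation by a guarantee that always holds.

**Theorem 1** *For every $0<\gamma<1$ there are a constant $C$ and a deterministic algorithm that, given an integer $s\ge1$, makes two passes through $A$ and $B$ and returns a matrix $P$ of rank at most $s$ with*

$$\|P-AB\|_F^2\le\frac1s\Big(\sum_{k=1}^n|A_{(k)}||B^{(k)}|\Big)^2. \tag{1}$$

*It takes $O(s^C(mp+mn+np))$ time and $O(s^CN^{1+\gamma})$ RAM. The hidden constants depend only on $\gamma$.*

For fixed $s$, the error, the rank, the number of passes and the time bound for dense input are those of [12]. The price is a factor $N^\gamma$ in RAM. Also, $C$ grows exponentially with $1/\gamma$. If polynomial time is acceptable, much less RAM is needed.

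**Theorem 2** *There is a deterministic two-pass algorithm that returns a matrix of rank at most $s$ satisfying (1), using $O(sN\log^4N)$ RAM and time polynomial in $N$ and $s$.*

In section 7 we remove the first pass for bounded integer entries, with $\|A\|_F\|B\|_F$ in place of $W$. Section 8 gives a lower bound on the space.

The randomized line of work continued with tail bounds for sampling [13] and with one-pass sketches [21, 10, 15]. For large $s$, these algorithms can be accelerated by fast rectangular matrix multiplication (see [24] for recent exponents), and we do not improve on that. All of them can fail, and reducing the failure probability to $\delta$ costs them a factor $\log(1/\delta)$ in space.

The known deterministic small-space algorithms are Frequent Directions [17, 14], Co-Occurring Directions [19], their variants, and Kutzkov's algorithm [16]. They process whole columns of $A$ and rows of $B$. To run them in the model of [12], one must first sort the input, which means storing it or making many passes. We know of no earlier deterministic algorithm for that model with a constant number of passes, almost linear time and almost linear RAM.

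Our plan is to sparsify each matrix and then truncate its spectrum, as Achlioptas and McSherry [1] did with random sampling. Streams can be sparsified deterministically by merge-and-reduce (see [5, 18]), using an offline method such as [4] or [25]. Theorem 2 is assembled from tools of this kind.

The difficulty is speed. Those offline methods, and the related constructions in [6, 3], take polynomial rather than linear time. The almost-linear-time deterministic sparsifier of [9] is accurate only to a factor $N^{o(1)}$. Our main contribution is the signing algorithm of section 3. It borrows digit-by-digit pairing from Blum, Kalai and Wasserman [7], and a Cauchy–Schwarz step familiar from refutation algorithms [11]. It is also related to derandomized squaring [20] and short cycle decompositions [8].

## 2 The matrix multiplication algorithm

Fix $\varepsilon=1/(80\sqrt s)$ and $\ell=\lceil1/\varepsilon^2\rceil$. Call $\hat X$ a *model* of $X$ if it is given as a product of two factors with inner dimension at most $\ell+1$, and

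$$\|\hat X-X\|_2\le5\varepsilon\|X\|_F,\qquad\|\hat X\|_F\le3\|X\|_F .$$

Define $\bar A$ and $\bar B$ by

$$\bar A_{(k)}=A_{(k)}\sqrt{|B^{(k)}|/|A_{(k)}|},\qquad \bar B^{(k)}=B^{(k)}\sqrt{|A_{(k)}|/|B^{(k)}|},$$

taking both to be zero if either length is zero. Then $\bar A\bar B=AB$ and $\|\bar A\|_F^2=\|\bar B\|_F^2=W$. Both algorithms have the following outline.

- In the first pass, compute the lengths $|A_{(k)}|$ and $|B^{(k)}|$. The first algorithm also records the lengths of certain pieces of these vectors (section 5).
- In the second pass, rescale each entry as it arrives, and compute models $\hat A$ of $\bar A$ and $\hat B$ of $\bar B$.
- Return the best rank $s$ approximation $P$ to $\hat A\hat B$.

**Lemma 1** *Suppose $\bar A\bar B=AB$, and put $w=\|\bar A\|_F\|\bar B\|_F$. For any models of $\bar A$ and $\bar B$, the resulting matrix $P$ satisfies $\|P-AB\|_F\le w/\sqrt s$.*

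**Proof:** First,

$$\|\hat A\hat B-AB\|_F\le\|\hat A-\bar A\|_2\|\hat B\|_F+\|\bar A\|_F\|\hat B-\bar B\|_2\le20\varepsilon w=\frac{w}{4\sqrt s}.$$

The singular values of $AB$ sum to at most $w$. If the largest $s$ of them sum to $y$, the squares of the others sum to at most $(y/s)(w-y)\le w^2/(4s)$. So some matrix of rank at most $s$ is within $w/(2\sqrt s)$ of $AB$, and hence within $3w/(4\sqrt s)$ of $\hat A\hat B$. The matrix $P$ is at least as close to $\hat A\hat B$, and the triangle inequality finishes the proof. $\diamond$

Given the models, finding the factors of $P$ and writing it out takes $O(Ns^2+s^3+smp)$ time and $O(Ns)$ RAM. (If $s>N$, we simply store the input and multiply exactly.) It remains to compute a model.

## 3 Choosing signs in linear time

An *item* is a vector in $\mathbb R^V$ with exactly two non-zero coordinates. We may think of it as a weighted edge on $V$ vertices. Fix an integer $T\ge1$ and $0<\eta\le1$, and choose integers

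$$K=\lceil V^{1/T}\rceil,\qquad q=\big\lceil(9/\eta)^{2^T}\big\rceil,\qquad D\ge2^{T+1}q^2\big(K+4\ln(2V)\big). \tag{2}$$

Throughout this section, $z_1,\dots,z_E$ are items whose coordinates have absolute value at most 1, and each vertex belongs to at most $D$ of them. We look for signs $\sigma_e=\pm1$ that make $\|\sum_e\sigma_ez_ez_e^T\|_2$ small. Before choosing any sign, we will bound this norm in terms of a diagonal matrix whose entries are explicit polynomials in the signs.

Name the vertices by distinct strings of $T$ digits in base $K$. An *arc* is a tuple $(i,j,c,\chi)$, with tail $i$, head $j$, coefficient $|c|\le1$ and a **non-empty** label $\chi\subseteq\{1,\dots,E\}$. A list of arcs defines the matrix

$$M(\sigma)=\sum_{(i,j,c,\chi)}c\,\sigma^\chi\,\mathbf e_i\mathbf e_j^T,\qquad \sigma^\chi=\prod_{e\in\chi}\sigma_e .$$

Put $D_t=2Dq^t$ and $f_t=4(2q)^t$. We construct lists for $t=0,\dots,T$, with matrices $M_t$, such that in list $t$:

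(a) the tail and head of every arc agree in their first $t$ digits;

(b) every vertex is the tail of at most $D_t$ arcs and the head of at most $D_t$ arcs;

(c) every index $e$ belongs to the labels of at most $f_t$ arcs, and every label has at most $2^t$ elements.

By (2), for all $t\le T$,

$$D_t/f_t\ge q^2\big(K+4\ln(2V)\big). \tag{3}$$

List 0 has four arcs with label $\{e\}$ for each $e$, one for each non-zero entry of $z_ez_e^T$. It satisfies (a)–(c), and $M_0=\sum_e\sigma_ez_ez_e^T$. List $t+1$ is obtained from list $t$ as follows.

- Divide the arcs into classes according to their head and digit $t+1$ of their tail.
- Set aside every class with fewer than $qf_t$ arcs.
- If a class has $y\ge qf_t$ arcs, sort it by label. Deal its first $q\lfloor y/q\rfloor$ arcs cyclically into $\lfloor y/q\rfloor$ groups of size $q$, and set aside the rest.
- For every ordered pair of different arcs $(i,j,c,\chi)$, $(i',j,c',\chi')$ in one group, put $(i,i',cc',\chi\triangle\chi')$ in list $t+1$.

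**Lemma 2** *Every list satisfies (a)–(c). For every choice of signs, the numbers $\rho_t=\|M_t(\sigma)\|_2/D_t$ satisfy*

$$\rho_t\le\sqrt{1/q}+\sqrt{1/q+\rho_{t+1}}\qquad(0\le t<T).$$

**Proof:** Assume (a)–(c) for list $t$. Labels are non-empty, so at most $f_t$ arcs share a label. Such arcs are consecutive in a sorted class, and the class is dealt into at least $f_t$ groups. Hence the labels in a group are distinct, and all new labels are non-empty.

The tails in a group share their first $t$ digits with the common head, and share digit $t+1$ with each other. This gives (a). An old arc is the first member of at most $q$ pairs and the second member of at most $q$ pairs. This gives (b) and (c).

Write $M_t=M'+M''$, where $M'$ comes from the arcs set aside. Each head has at most $K$ classes. So the absolute column sums of $M'$ are at most $Kqf_t$, while its absolute row sums are at most $D_t$. By (3),

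$$\|M'\|_2\le\sqrt{Kqf_tD_t}\le D_t/\sqrt q .$$

Let $x$ be a unit vector. For a group $G$, put $y_G=\sum_{(i,j,c,\chi)\in G}c\,\sigma^\chi x_i$. Coordinate $j$ of $x^TM''$ is the sum of $y_G$ over the groups with head $j$, and there are at most $D_t/q$ such groups. By Cauchy–Schwarz,

$$|x^TM''|^2\le\frac{D_t}q\sum_Gy_G^2\le\frac{D_t}q\big(D_t+x^TM_{t+1}x\big)\le D_t^2\Big(\frac1q+\rho_{t+1}\Big).$$

In the middle step, the square terms in $\sum_Gy_G^2$ total at most $D_t$ by (b), and the cross terms total exactly $x^TM_{t+1}x$. $\diamond$

By (a), every arc of list $T$ is a loop, so $M_T$ is diagonal. We control its entries by the potential method used for balancing games [22].

**Lemma 3** *Signs with $\rho_T\le1/q$ can be found in time linear in $V$, $E$ and the total size of list $T$.*

**Proof:** Choose $\sigma_1,\sigma_2,\dots$ in order. Let $c_{ie}$ be the sum of $c\,\sigma^{\chi\setminus\{e\}}$ over the loops at $i$ whose label has largest element $e$. It is known when $\sigma_e$ is chosen, and

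$$(M_T)_{ii}=\sum_e\sigma_ec_{ie},\qquad|c_{ie}|\le f_T,\qquad\sum_e|c_{ie}|\le D_T .$$

Let $\theta=1/(2qf_T)$. Keep two weights $w_i^+,w_i^-$ at each vertex, initially 1, and at step $e$ multiply $w_i^\pm$ by $1\pm\theta\sigma_ec_{ie}$. The total weight changes by $\theta\sigma_e\sum_ic_{ie}(w_i^+-w_i^-)$. Choose $\sigma_e$ to make this non-positive. Only the loops whose largest label element is $e$ need be examined.

The weights remain positive, so each is at most $2V$ at the end. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\theta|(M_T)_{ii}|\le\ln(2V)+\theta^2f_TD_T .$$

Therefore $|(M_T)_{ii}|\le2qf_T\ln(2V)+D_T/(2q)$, which is at most $D_T/q$ by (3). $\diamond$

**Lemma 4** *Under the assumptions of this section, signs with*

$$\Big\|\sum_e\sigma_ez_ez_e^T\Big\|_2\le2\eta D$$

*can be found deterministically in time and RAM $O(q^T(E+V))$. The hidden constant depends only on $T$.*

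**Proof:** List $t$ has at most $4Eq^t$ arcs. A sorting key consists of at most $2^T+2$ integers bounded by $E+V$, so radix sort builds all the lists within the stated time.

Take the signs of Lemma 3, and let $u_t=9q^{-2^{t-T}}$. Then $u_t\ge1/q$ and $\rho_T\le u_T$. If $\rho_{t+1}\le u_{t+1}$, Lemma 2 gives $\rho_t\le(1+\sqrt2)\sqrt{u_{t+1}}\le u_t$. Hence $\rho_0\le u_0\le\eta$, and $D_0=2D$. $\diamond$

## 4 Sampling without randomness

For a list of items, write $Q=\sum zz^T$ and let $\Delta$ be the diagonal part of $Q$. An *$\eta$-sample* of the list consists of positive multiples of some of its items, and has a matrix $\tilde Q$ satisfying

$$-\eta\Delta\preceq\tilde Q-Q\preceq\eta\Delta. \tag{4}$$

This is a form of the additive sparsifiers of [3]. A list has *range* $\Lambda\ge2$ if all non-zero coordinates have absolute value in $[1/\Lambda,\Lambda]$.

Suppose we sign at least half of the items so that $|\sum_e\sigma_e(z_e^Tx)^2|\le\eta\,x^T\Delta x$ for all $x$. Delete the items with the more frequent sign, multiply those with the other sign by $\sqrt2$, and keep the unsigned ones. This changes $Q$ by $\pm\sum_e\sigma_ez_ez_e^T$. We obtain an $\eta$-sample with at most three quarters of the items. Call this an *$\eta$-reduction*.

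**Lemma 5** *Fix $T$, and let $0<\eta\le1$ and $\Pi=V\lceil2\log_2\Lambda+2\rceil$. For some $\kappa=O(\eta^{-2^{T+1}}\Pi^{1+1/T})$, an $\eta$-reduction of any $\kappa$ items of range $\Lambda$ can be computed in time and RAM $O(\eta^{-T2^T}\kappa)$.*

**Proof:** Let $D$ be the least integer allowed by (2) for $5\Pi$ vertices and accuracy $\eta/16$, and let $\kappa=2\Pi D$. For a vertex $v$ and an integer $r$, the *pile* $(v,r)$ consists of the items with $2^{r-1}<|z_v|\le2^r$. Each item lies in two piles, and at most $\Pi$ piles are non-empty.

Leave unsigned every item that lies in a pile of size less than $D$. There are at most $\kappa/2$ such items. For a pile $(v,r)$ of original size $y\ge D$, create $\lceil y/D\rceil\le2y/D$ copies of $v$. Distribute its remaining items among these copies, at most $D$ to a copy, and divide their coordinate at $v$ by $2^r$.

This gives items $z'_e$ on at most $2\kappa/D+\Pi=5\Pi$ vertices, with coordinates at most 1 in absolute value. Sign them by Lemma 4.

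Given $x\in\mathbb R^V$, let $x'$ equal $2^rx_v$ on the copies made for pile $(v,r)$, and zero elsewhere. Then $z_e'^Tx'=z_e^Tx$. Each member of that pile contributes more than $4^{r-1}$ to $\Delta_{vv}$, so $|x'|^2\le(8/D)\,x^T\Delta x$. Thus

$$\Big|\sum_e\sigma_e(z_e^Tx)^2\Big|\le\frac{2\eta D}{16}|x'|^2\le\eta\,x^T\Delta x .$$

The cost is that of Lemma 4. $\diamond$

**Lemma 6** *For every $T$ there is a constant $C$ with the following property. For $0<\eta\le1$ and $L\ge2$, an $\eta$-sample of a stream of at most $L$ items of range $\Lambda$ can be computed deterministically in one pass, using $O(\eta^{-C})$ amortized time per item and*

$$O\big(V^{1+1/T}(\eta^{-1}\log(L\Lambda))^C\big)$$

*RAM. The sample has range $\Lambda L^2$.*

**Proof:** We use merge-and-reduce. Keep buffers $0,1,2,\dots$, with accuracies $\eta_j=\eta/(4(j+1)^2)$, so that $\sum_j\eta_j\le\eta/2$. Give buffer $j$ the capacity $\kappa$ of Lemma 5 for accuracy $\eta_j$ and range $\Lambda L^2$. New items enter buffer 0. When buffer $j$ is full, apply an $\eta_j$-reduction and move all survivors, one at a time, to buffer $j+1$. At the end, return the contents of all buffers.

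At most $(3/4)^jL$ items ever enter buffer $j$. So at most $J=\lfloor\log_{4/3}L\rfloor+1$ buffers are used, and no item is scaled by more than $2^{J/2}\le L^2$. This gives the range and RAM bounds. The amortized time is $O(\sum_j(3/4)^j\eta_j^{-T2^T})=O(\eta^{-T2^T})$.

Let $\Delta_j$ be the diagonal matrix of all the items that ever enter buffer $j$. The reductions at that buffer change $Q$ by a total lying between $-\eta_j\Delta_j$ and $\eta_j\Delta_j$. Taking diagonal entries in (4) gives $\Delta_{j+1}\preceq(1+\eta_j)\Delta_j$. Hence $\Delta_j\preceq e^{1/2}\Delta\preceq2\Delta$, and summing over $j$ proves (4). $\diamond$

To apply this to a rectangular matrix, take its rows and columns as the vertices. An item with value $a$ at row $i$ and value $b$ at column $j$ contributes $ab$ to entry $(i,j)$. A list of such items *represents* the sum $Y$ of these contributions.

Let $\alpha$ and $\beta$ be the largest entries of $\Delta$ at a row and at a column respectively, and call $\sqrt{\alpha\beta}$ the *load* of the list. By Cauchy–Schwarz, $\|Y\|_2$ is at most the load.

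**Lemma 7** *If a list of load at most $\lambda$ represents $Y$, then an $\eta$-sample has load at most $(1+\eta)\lambda$ and represents a matrix $\tilde Y$ with $\|\tilde Y-Y\|_2\le\eta\lambda$.*

**Proof:** The first claim follows from the diagonal of (4). For the second, apply (4) to $(x,y)$ and to $(x,-y)$, and subtract. This gives

$$|x^T(\tilde Y-Y)y|\le\tfrac\eta2\big(\alpha|x|^2+\beta|y|^2\big).$$

Replace $(x,y)$ by $(tx,y/t)$ and minimize over $t>0$. $\diamond$

Suppose $Y$ has at most $\nu$ rows and at most $\nu$ columns, and its column lengths $c_j$ are known in advance. Scale it so that $\|Y\|_F=1$. Ignore the entries below $\eta/\nu$ in absolute value, which changes $Y$ by at most $\eta$ in Frobenius norm. Turn every other entry into the item

$$a=c_j,\qquad b=Y_{ij}/c_j. \tag{5}$$

The range is $\nu/\eta$. Because each position occurs at most once, $\alpha\le\sum_jc_j^2=1$ and $\beta\le1$. So the load is at most 1. If the row lengths are known instead, exchange the roles of rows and columns.

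## 5 Computing the models

We use the following guarantee of Frequent Directions [17, 14].

**Fact** *Let the columns of $Z$ lie in $\mathbb R^d$ and arrive one at a time. For any $k\ge1$, a deterministic algorithm finds a matrix $U$ with at most $k$ orthonormal columns such that, for all $0\le j<k$,*

$$\|(I-UU^T)Z\|_2^2\le\|Z-Z_j\|_F^2/(k-j).$$

*Here $Z_j$ is the best rank $j$ approximation to $Z$. The algorithm uses $O(dk)$ RAM, $O(dk)$ amortized time per column and $O(dk^2)$ further time.*

A sample can have a much larger Frobenius norm than the matrix it approximates, so we cannot apply the Fact to it directly. We first take a power.

**Lemma 8** *Let $G$ be a symmetric $d\times d$ matrix with at most $\ell$ singular values above $\tau$. We can find $U$, with at most $\ell+1$ orthonormal columns, such that $|x^TGx|\le2\tau$ for all unit vectors $x$ orthogonal to $U$. This takes $O(d\log 2d)$ products of $G$ with a vector, $O(d^2\ell+d\ell^2)$ further time and $O(d\ell)$ further RAM.*

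**Proof:** Let $r=\lceil\log_22d\rceil$. Generate the columns of $G^r$ one at a time, and apply the Fact with $k=\ell+1$ and $j=\ell$. For a unit vector $x$ orthogonal to $U$, Jensen's inequality gives

$$|x^TGx|^{2r}\le|G^rx|^2\le d\,\tau^{2r}\le(2\tau)^{2r}.\qquad\diamond$$

**Proof of Theorem 1:** Let $X$ be $\bar A$ or $\bar B$, transposed if necessary so that it is $\mu\times\nu$ with $\mu\le\nu$. Let $O^*$ hide factors polynomial in $1/\varepsilon$, with degree and coefficients depending on $\gamma$. By section 2, it suffices to compute a model of $X$ in $O^*(\mu\nu)$ time and $O^*(\nu^{1+\gamma})$ RAM.

If $\mu\le\nu^\gamma$, store $X$, apply the Fact with $k=\ell$ and $j=0$, and return $UU^TX$.

Otherwise let $g=\nu^{\gamma/10}$, and cut $X$ into $h=\lceil g^2\rceil$ blocks of $d=\lceil\mu/h\rceil$ rows, padding with zeros. Then

$$g^8/2\le d\le2\nu/g^2,\qquad hd\le2\mu. \tag{6}$$

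We use Lemma 6 with $T=\lceil20/\gamma\rceil$. In every application below, $V\le2\nu$, and both $L$ and $\Lambda$ are polynomial in $\nu/\varepsilon$. So the RAM, and hence the sample size, is $O^*(Vg)$.

*The passes.* If the rows of $X$ carry the inner index $1,\dots,n$, their lengths are known after the first pass. If its columns carry that index, the first pass records the length of each column within each block, using $h\nu$ counters, and rescales these lengths at the end. Either way, (5) is available for every block in the second pass.

Consider a non-zero block $Y$, scaled so that $\|Y\|_F=1$. Its list has load at most $\lambda=1$. We keep $\lambda\ge1$ as a parameter for use in section 7. Put $\eta=\varepsilon^2/(22\lambda^2)$ and compute an $\eta$-sample. It has $O^*(\nu g)$ items and load at most $2\lambda$, and it represents a matrix $\tilde Y$ with

$$\|\tilde Y-Y\|_2\le2\eta\lambda .$$

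All blocks together use $O^*(\nu g^3)$ RAM and $O^*(1)$ amortized time per entry.

*A sparse substitute for $YY^T$.* Applying Lemma 8 to $\tilde Y\tilde Y^T$ would be too slow by a factor of about $g$. Call a column of $\tilde Y$ *light* if it has at most $d/g^2$ items. Let $Y_1$ consist of the light columns and $Y_2$ of the others, so that $\tilde Y\tilde Y^T=Y_1Y_1^T+Y_2Y_2^T$.

Take every ordered pair of items, possibly equal, in the same light column. If their rows are $i,i'$ and their values are $(a,b),(a',b')$, form an item with value $ab'$ at row $i$ and value $a'b$ at column $i'$. These $O^*(\nu d/g)$ items represent $Y_1Y_1^T$.

Each diagonal entry for this new list is at most the product $\alpha\beta$ for the old one, so its load is at most $4\lambda^2$. Generate the items one at a time and feed them to Lemma 6. The resulting sample has $O^*(dg)$ items and represents a matrix $G_1$ within $4\eta\lambda^2$ of $Y_1Y_1^T$ in 2-norm.

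The matrix $Y_2$ has only $O^*(\nu g^3/d)$ columns. Sample its list again, on this smaller vertex set. We obtain a matrix $\tilde Y_2$, represented by $O^*(dg+\nu g^4/d)$ items, with $\|\tilde Y_2-Y_2\|_2\le2\eta\lambda$. Set

$$G=\tfrac12(G_1+G_1^T)+\tilde Y_2\tilde Y_2^T .$$

The loads give $\|\tilde Y\|_2\le2\lambda$, $\|Y_2\|_2\le2\lambda$ and $\|\tilde Y_2\|_2\le4\lambda$. Hence

$$\|G-YY^T\|_2\le4\eta\lambda^2+2\eta\lambda\cdot6\lambda+2\eta\lambda\cdot3\lambda=\varepsilon^2 .$$

*Approximating one block.* Since $YY^T$ has trace 1, at most $\ell$ singular values of $G$ exceed $2\varepsilon^2$. Lemma 8 gives $U$ such that $|Y^Tx|^2\le5\varepsilon^2$ for all unit $x$ orthogonal to $U$. Therefore

$$\|Y-UU^T\tilde Y\|_2\le\sqrt5\,\varepsilon+2\eta\lambda\le3\varepsilon,\qquad \|U^T\tilde Y\|_F\le1+2\eta\lambda\sqrt{\ell+1}\le2 .$$

A product of $G$ with a vector costs $O^*(dg+\nu g^4/d)$. By (6) and $\log\nu=O(g)$, the work on one block after the pass is

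$$O^*\big(\nu g+\nu d/g+(d^2g+\nu g^4)\log\nu\big)=O^*(\nu d).$$

Over all $h$ blocks this is $O^*(\mu\nu)$.

*Combining the blocks.* Undo the scalings and stack the matrices $UU^T\tilde Y$. The result is $HZ$, where $H$ is block diagonal with orthonormal columns and $Z$ has at most $h(\ell+1)$ rows. The squared 2-norm of a stack is at most the sum of the squared 2-norms of its blocks, so

$$\|X-HZ\|_2\le3\varepsilon\|X\|_F,\qquad\|Z\|_F\le2\|X\|_F .$$

Apply the Fact to $Z$, with $k=\ell$ and $j=0$, to get $U_0$. Then $(HU_0)(U_0^TZ)$ is within $2\varepsilon\|X\|_F$ of $HZ$ in 2-norm, and its Frobenius norm is at most $2\|X\|_F$. It is therefore a model of $X$. This step takes $O^*(h\nu)$ time and RAM. $\diamond$

## 6 A second algorithm with a better space bound

We now replace Lemma 5 by a slower reduction that works on smaller buffers. It derandomizes a matrix concentration bound, in the manner of [25]. We use the following inequality from [23]: for symmetric matrices $H,M$ and a uniformly random sign $\sigma$,

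$$E\operatorname{tr}\exp(H+\sigma M)\le\operatorname{tr}\exp(H+M^2/2). \tag{7}$$

**Lemma 9** *For $0<\eta\le1$ and $\kappa=\lceil8V\ln(4V)/\eta^2\rceil$, an $\eta$-reduction of any $\kappa$ items can be computed in $O(\kappa)$ RAM and time polynomial in $\kappa$.*

**Proof:** Discard unused vertices and put $w_e=\Delta^{-1/2}z_e$. Since $\sum_e|w_e|^2\le V$, at least half of the items have $|w_e|^2\le2V/\kappa$. We sign these.

Let $M_e=w_ew_e^T$. For any item, $zz^T$ is at most twice its diagonal part. So, summing over the items to be signed, $\sum M_e\preceq2I$ and $\sum M_e^2\preceq(4V/\kappa)I$. Let $\theta=2\ln(4V)/\eta$ and

$$\Phi_t=\sum_\pm\operatorname{tr}\exp\Big(\pm\theta\sum_{e\le t}\sigma_eM_e-\frac{\theta^2}2\sum_{e\le t}M_e^2\Big).$$

By (7), some choice of $\sigma_t$ gives $\Phi_t\le\Phi_{t-1}$. Evaluate both choices to within $1/\kappa$ and take the smaller. Each exponent has 2-norm at most $3\theta$. Its trace exponential can thus be evaluated by applying $O(\theta+\log\kappa)$ terms of the Taylor series to each basis vector in turn, in $O(\kappa)$ RAM.

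The final potential is at most $2V+2\le4V$. Hence

$$\Big\|\sum_e\sigma_eM_e\Big\|_2\le\frac{\ln(4V)}\theta+\frac{2\theta V}\kappa\le\eta.\qquad\diamond$$

**Proof of Theorem 2:** Run the buffers of Lemma 6 with Lemma 9 and $\eta_j=\eta/(2J)$. The error analysis is unchanged, and the RAM becomes $O(\eta^{-2}V\log V\log^3L)$.

Treat all of $X$ as one block $Y$ with $\|Y\|_F=1$. Use the items (5), of load at most $\lambda=1$, and take $\eta=\varepsilon/(2\lambda)$. Then $\|\tilde Y-Y\|_2\le\varepsilon$, so at most $\ell$ singular values of $\tilde Y$ exceed $2\varepsilon$. Lemma 8, with $G=\tilde Y\tilde Y^T$ and $\tau=4\varepsilon^2$, gives

$$\|Y-UU^T\tilde Y\|_2\le\varepsilon+\sqrt8\,\varepsilon\le4\varepsilon,\qquad\|U^T\tilde Y\|_F\le1+\varepsilon\sqrt{\ell+1}\le3 .$$

So $UU^T\tilde Y$ is a model. Since $V\le N$ and $L\le N^2$, the RAM is $O(sN\log^4N)$. $\diamond$

## 7 Working with a single pass

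The first pass only supplies lengths. If we settle for the weaker of the two bounds in the main theorem of [12], running lengths will do.

**Theorem 3** *Suppose the entries are integers of absolute value at most $N^c$, for a known constant $c$. Then one deterministic pass suffices to compute $P$, of rank at most $s$, with*

$$\|P-AB\|_F^2\le\|A\|_F^2\|B\|_F^2/s. \tag{8}$$

*This can be done with the time and RAM of Theorem 1, each multiplied by a power of $\log N$ depending on $\gamma$. It can also be done in polynomial time with $O(sN\log^5N)$ RAM.*

**Proof:** Take $\bar A=A$ and $\bar B=B$ in Lemma 1. For each block $Y$, maintain the length of the part of each column seen so far. When a non-zero entry $Y_{ij}$ arrives, update this length to $c_j$ and form the item $a=c_j$, $b=Y_{ij}/c_j$.

These items represent $Y$ exactly and have range $N^{O(1)}$. As before, $\alpha\le\|Y\|_F^2$. If the non-zero entries of a column arrive as $y_1,y_2,\dots$, then

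$$\sum_t\frac{y_t^2}{y_1^2+\dots+y_t^2}\le1+\ln\frac{\sum_ty_t^2}{y_1^2}=O(\log N).$$

So the load is at most $\lambda\|Y\|_F$, for a known $\lambda=O(\sqrt{\log N})$. The sampling procedure does not need $\|Y\|_F$, and we divide the row coordinates by it after the pass. The proofs of sections 5 and 6 now apply with this value of $\lambda$, and with logarithms of $N$ in place of logarithms of $\nu$ in Lemma 6. $\diamond$

## 8 Tightness and open problems

Randomized sketches achieve (8), with constant probability, by storing $O(s(m+p))$ numbers however large $n$ is [10]. Deterministic algorithms must also pay for $n$. The proof is the usual coding argument for equality, as in [2].

**Theorem 4** *Let $25\le s\le\min(m,n,p)$. Suppose a deterministic algorithm makes a constant number of passes, writes $P$ after the last pass, and satisfies (8) on all inputs with entries in $\{0,\pm1\}$. Then it uses $\Omega(sN)$ bits of memory.*

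**Proof:** Let $r=\lfloor s/25\rfloor$. For every length $t$, there is a code of $2^{\Omega(t)}$ sign vectors, any two of which differ in at least $t/4$ places. All matrices below are padded with zeros.

First view the codewords as $r\times n$ matrices. Consider the inputs $(A,B)=(X,X'^T)$, with all of $A$ presented before $B$. By (8), the sum of the first $r$ diagonal entries of $P$ is within $\sqrt r\cdot rn/\sqrt s\le rn/5$ of the inner product of $X$ and $X'$. This sum is therefore at least $0.8\,rn$ if $X=X'$, and at most $0.7\,rn$ otherwise.

On input $(X,X^T)$, record the memory each time the algorithm finishes reading $A$ or $B$. If two codewords $X\ne X'$ had the same record, then $(X,X'^T)$ would have it too and would give the same $P$. This is impossible, so the memory has $\Omega(rn)$ bits.

Next let $A$ be an $m\times r$ codeword and let $B=I_r$. Then $P$ is within $\sqrt{mr}/5$ of $A$ in Frobenius norm, while different codewords are at least $\sqrt{mr}$ apart. The final memory determines $A$, so it has $\Omega(rm)$ bits. By symmetry it has $\Omega(rp)$ bits. $\diamond$

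Thus the RAM of Theorem 2 is optimal in this range, up to logarithmic factors and the word length. Our upper bounds count numbers in exact arithmetic, and we have not analyzed rounding.

Three questions remain. The first is whether, for fixed $s$, a deterministic algorithm can have linear time and $O(N)$ RAM together. The second is whether the exponent $C$ can be made independent of $\gamma$. Its growth comes from the square root lost at each of the $T$ steps in Lemma 2. The third concerns sparse input. Our first algorithm spends constant amortized time per entry for fixed $s$ and $\gamma$, but we bound its later work only by $O(mp+mn+np)$. The algorithm of [12] needs only $O(mp+n)$ time beyond reading the entries, and we do not know how to match this deterministically in the same model.

## References

[1] D. Achlioptas and F. McSherry, *Fast computation of low rank matrix approximations*, STOC 2001.

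[2] N. Alon, Y. Matias and M. Szegedy, *The space complexity of approximating the frequency moments*, J. Comput. System Sci. 58 (1999).

[3] N. Bansal, O. Svensson and L. Trevisan, *New notions and constructions of sparsification for graphs and hypergraphs*, FOCS 2019.

[4] J. Batson, D. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).

[5] J. Bentley and J. Saxe, *Decomposable searching problems I: static-to-dynamic transformation*, J. Algorithms 1 (1980).

[6] Y. Bilu and N. Linial, *Lifts, discrepancy and nearly optimal spectral gap*, Combinatorica 26 (2006).

[7] A. Blum, A. Kalai and H. Wasserman, *Noise-tolerant learning, the parity problem, and the statistical query model*, J. ACM 50 (2003).

[8] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang, *Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions*, FOCS 2018.

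[9] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng and T. Saranurak, *A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond*, FOCS 2020.

[10] K. Clarkson and D. Woodruff, *Numerical linear algebra in the streaming model*, STOC 2009.

[11] A. Coja-Oghlan, A. Goerdt and A. Lanka, *Strong refutation heuristics for random k-SAT*, Combin. Probab. Comput. 16 (2007).

[12] P. Drineas and R. Kannan, *Fast Monte-Carlo algorithms for approximate matrix multiplication*, FOCS 2001.

[13] P. Drineas, R. Kannan and M. Mahoney, *Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication*, SIAM J. Comput. 36 (2006).

[14] M. Ghashami, E. Liberty, J. Phillips and D. Woodruff, *Frequent Directions: simple and deterministic matrix sketching*, SIAM J. Comput. 45 (2016).

[15] D. Kane and J. Nelson, *Sparser Johnson-Lindenstrauss transforms*, J. ACM 61 (2014).

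[16] K. Kutzkov, *Deterministic algorithms for skewed matrix products*, STACS 2013.

[17] E. Liberty, *Simple and deterministic matrix sketching*, KDD 2013.

[18] A. McGregor, *Graph stream algorithms: a survey*, SIGMOD Record 43 (2014).

[19] Y. Mroueh, E. Marcheret and V. Goel, *Co-occurring directions sketching for approximate matrix multiply*, AISTATS 2017.

[20] E. Rozenman and S. Vadhan, *Derandomized squaring of graphs*, RANDOM 2005.

[21] T. Sarlós, *Improved approximation algorithms for large matrices via random projections*, FOCS 2006.

[22] J. Spencer, *Balancing games*, J. Combin. Theory Ser. B 23 (1977).

[23] J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

[24] P. Uznański, *Rectangular matrix multiplication from polynomial products*, arXiv:2610.10494, 2026.

[25] A. Zouzias, *A matrix hyperbolic cosine algorithm and applications*, ICALP 2012.
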